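# Rounding the trajectory of mirror descent and the number of coordinate changes in huge-scale optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**
Subgradient methods for huge-scale problems pay for every coordinate of the query point that they change. We determine, up to logarithmic factors, how many changes are needed to minimize a maximum of convex functions of linear forms, and more general functions of this kind. For matrices with entries $0,\pm1$, and on the simplex, a randomized mirror descent needs only polylogarithmically many changes per iteration on average. No deterministic method can match this.

**Keywords:** huge-scale optimization, mirror descent, randomization, sparsity, quadratic variation, lower bounds.

## 1. Introduction

Nesterov [1] and Nesterov and Shpirko [2] showed that $\max_i\sigma_i(A_i^Tx)$ can be minimized with very cheap iterations when the $m\times n$ matrix $A$ is sparse. One stores $Ax$ together with a binary tree of maxima and repairs both whenever a coordinate of $x$ changes. The work spent on this structure is proportional to the total number $H$ of coordinate changes.

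Anikin, Gasnikov and Gornov [3] compared two versions of mirror descent [4] from this point of view. Let $M_p$ bound the $\ell_p$-norms of the rows, let each row have at most $s_n$ nonzeros, and let $R$ measure the Euclidean distance to a solution. Their estimates (8) and (9) correspond to $H=O(s_nM_2^2R^2/\varepsilon^2)$ for the deterministic method and $H=O(M_1^2R^2/\varepsilon^2)$ for a randomized one. They observe that the two agree when the nonzero entries have the same order. This raises a question that seems not to have been studied: what is the least possible $H$?

We show that in high dimension the answer is

$$
\Theta\!\left(\frac{M_1^2R^2}{\varepsilon^2}\right)\ \text{ for deterministic methods},\qquad
\widetilde\Theta\!\left(\frac{M_1WR^2}{\varepsilon^2}\right)\ \text{ for randomized methods},
$$

where

$$
W=\min\{M_1,\ M_2\sqrt{\ln 2m},\ M_\infty\ln 2m\}. \tag{1}
$$

Here the tilde hides only powers of $\ln(M_1R/\varepsilon)$. So the randomized bound of [3] can be attained without randomization. For entries $0,\pm1$, where [3] found no gain, randomization saves the whole factor $s_n$, up to logarithms. On the simplex the gap is larger: randomized methods need $\varepsilon^{-2}$ changes up to logarithms, while deterministic methods need $\Omega(n)$.

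Our method takes ordinary mirror descent steps but calls the oracle at a rounded copy of the iterate. The copy is a sum of randomly sparsified displacements over dyadic time intervals. It is cheap to maintain because the trajectory, although long, has small quadratic variation on every time scale.

Several ingredients are borrowed. Dyadic sums are standard in continual counting [5]. Random sparsification of mirror descent iterates appears in [6]. We also use the last-iterate argument of Shamir and Zhang [7]. The closest earlier construction is the matrix–vector maintenance of Carmon, Jambulapati, Jin and Sidford [8], which estimates $Ax$ from differences at dyadic scales. Its cost is quadratic in the length of the trajectory, which here would give $\varepsilon^{-4}$. Sublinear primal–dual methods for matrix games [9–11] read rows and columns of $A$ and maintain their own dual variable, so they give no bound on $H$ for a subgradient oracle. We compare running times with them at the end.

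In Section 2 we describe the method and estimate $H$. In Section 3 we prove the lower bounds. In Section 4 we return to the sparse problems of [3] and count arithmetic operations.

## 2. Mirror descent with a rounded trajectory

Consider the problem

$$
f(x)=\Phi(Ax)\to\min_{x\in Q}, \tag{2}
$$

where $\Phi:\mathbb R^m\to\mathbb R$ is convex and 1-Lipschitz in $\|\cdot\|_\infty$. The rows satisfy $\|A_i\|_p\le M_p$ for $p=1,2,\infty$. We may assume $M_\infty\le M_2\le\sqrt{M_1M_\infty}$. Every subgradient of $f$ has the form $A^Tv$ with $\|v\|_1\le1$. Let $x_*$ be a minimizer and $f_*=f(x_*)$.

The oracle has a *register* $y\in\mathbb R^n$, initially equal to the starting point $x^0$. A method may overwrite coordinates of $y$, at a cost of one per coordinate, and may request the value and a subgradient of $f$ at $y$. The register need not lie in $Q$. The total cost is $H$. The method solves (2) if it outputs $\bar x\in Q$ with $Ef(\bar x)-f_*\le\varepsilon$. It knows $n,m,M_p$ and $R$, but not $A$ or $\Phi$.

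We use the prox-structures considered in [3].

* **Euclidean case.** Here $Q=\mathbb R^n$ or $\mathbb R^n_+$, $p=2$, $x^0=0$ and $V_x(u)=\frac12\|u-x\|_2^2$. Put $M=M_2$ and $K=M_1$.
* **Simplex.** Here $Q$ is the unit simplex, $p=1$, $x^0$ is the uniform vector and $V_x(u)=\sum_ju_j\ln(u_j/x_j)$. Put $M=K=M_\infty$ and $R^2=\ln n$.

Write $\|\cdot\|=\|\cdot\|_p$. In both cases $V_x(u)\ge\frac12\|u-x\|^2$, and we assume $V_{x^0}(x_*)\le R^2$ and $\varepsilon\le MR$. Put

$$
\delta=\varepsilon/4,\qquad \alpha=2\delta/M^2,
$$

and let $N=2^L$ be the least power of two with $\alpha\delta N\ge R^2$. Then

$$
L\ge3,\qquad \alpha\delta N\le2R^2,\qquad N\le16M^2R^2/\varepsilon^2 .
$$

At iteration $k=0,\dots,N-1$ the method places a vector $y^k$ in the register, receives $g^k$, and computes

$$
x^{k+1}=\arg\min_{u\in Q}\{\alpha\langle g^k,u\rangle+V_{x^k}(u)\}.
$$

It outputs $\bar x=N^{-1}\sum_{k<N}x^k$. We allow stochastic subgradients and require the following conditions.

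1. Given $y^k$ and the past, the mean of $g^k$ belongs to $\partial f(y^k)$.
2. $E\|g^k\|_*^2\le M^2$, and in the Euclidean case also $E\|g^k\|_1\le M_1$.
3. $E\|Ay^k-Ax^k\|_\infty\le\delta$.

An exact oracle satisfies the first two. We first study the trajectory under these conditions, and then construct $y^k$ satisfying the third.

**Convergence.** If $v\in\partial\Phi(w)$, then $\|v\|_1\le1$, so for all $x,u$

$$
\langle A^Tv,x-u\rangle\ge f(x)-f(u)-2\|w-Ax\|_\infty. \tag{3}
$$

We combine (3), at $w=Ay^k$ and $x=x^k$, with the standard inequality (see [3, Section 2])

$$
\alpha\langle g^k,x^k-u\rangle\le\tfrac12\alpha^2\|g^k\|_*^2+V_{x^k}(u)-V_{x^{k+1}}(u).
$$

Let $0\le a<b\le N$, and let $u\in Q$ be determined by the time $x^a$ is computed. Since $\alpha M^2/2=\delta$, summation gives

$$
EV_{x^b}(u)\le EV_{x^a}(u)+\alpha\sum_{k=a}^{b-1}\bigl(Ef(u)-Ef(x^k)+3\delta\bigr).
$$

Put $e_k=Ef(x^k)-f_*\ge0$. The choices $u=x_*$, $a=0$ and $u=x^a$ give, respectively,

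$$
\alpha\sum_{k<b}e_k+EV_{x^b}(x_*)\le R^2+3\alpha\delta b, \tag{4}
$$

$$
\tfrac12E\|x^b-x^a\|^2\le\alpha\sum_{k=a}^{b-1}(e_a-e_k+3\delta). \tag{5}
$$

Taking $b=N$ in (4) and using convexity, we obtain $Ef(\bar x)-f_*\le4\delta=\varepsilon$.

**Variation of the trajectory.** We first bound individual errors, as in [7]. Fix $k<N$ and let $S_t$ be the mean of $e_{k-t+1},\dots,e_k$. The right side of (5) is nonnegative. With $a=k-t$ and $b=k+1$ this gives $S_{t+1}\le e_{k-t}+3\delta$, and therefore

$$
tS_t=(t+1)S_{t+1}-e_{k-t}\le tS_{t+1}+3\delta .
$$

Divide by $t$, sum over $t=1,\dots,k$, and bound $S_{k+1}$ by (4). Since $\sum_{t<N}1/t\le L$,

$$
e_k=S_1\le\frac{R^2}{\alpha(k+1)}+3\delta(L+1). \tag{6}
$$

Now cut the time axis into intervals of length $\ell$, where $\ell\le N$ is a power of two. For $t\ge1$, (5) and (6) give

$$
E\|x^{(t+1)\ell}-x^{t\ell}\|^2\le2\alpha\ell(e_{t\ell}+3\delta)\le\frac{2R^2}{t}+6\alpha\delta\ell(L+2).
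$$

These terms sum to at most $(14L+24)R^2$. For the first interval, (4) gives $EV_{x^\ell}(x_*)\le7R^2$, so $E\|x^\ell-x^0\|^2\le32R^2$. As $L\ge3$, on every scale $\ell$ we have

$$
\sum_{t=0}^{N/\ell-1}E\|x^{(t+1)\ell}-x^{t\ell}\|^2\le33LR^2. \tag{7}
$$

This is the key estimate. The triangle inequality alone would give a bound of order $\ell R^2$.

We also need the $\ell_1$-length of the trajectory. In the Euclidean case $|x_j^{k+1}-x_j^k|\le\alpha|g_j^k|$ for each $j$. On the simplex, strong convexity gives $\|x^{k+1}-x^k\|_1\le\alpha\|g^k\|_\infty$. In both cases

$$
\sum_{k<N}E\|x^{k+1}-x^k\|_1\le\alpha NK\le2KR^2/\delta. \tag{8}
$$

**Rounding.** For $1\le k<N$, let $\ell(k)$ be the largest power of two dividing $k$. Put

$$
k'=k-\ell(k),\qquad \Delta^k=x^k-x^{k'}.
$$

Once $\Delta^k$ is known, choose probabilities $\pi_j$ as specified below. Using fresh independent coins, set $z_j^k=\Delta_j^k/\pi_j$ with probability $\pi_j$, and $z_j^k=0$ otherwise. Define

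$$
y^0=x^0,\qquad y^k=y^{k'}+z^k .
$$

Then $y^k-x^k$ is the sum of $z^t-\Delta^t$ over the nonzero indices $t=k,k',k'',\dots$. There are at most $L$ such indices, and they depend only on $k$.

The vector $z^t$ occurs in $y^k$ exactly when $t\le k<t+\ell(t)$. It enters the register once and leaves at most once, so

$$
H\le2\sum_k|\operatorname{supp}z^k|. \tag{9}
$$

Since $\ell(k)$ takes $L$ values, (7) and (8) imply

$$
\sum_kE\|\Delta^k\|^2\le33L^2R^2,\qquad \sum_kE\|\Delta^k\|_1\le2LKR^2/\delta. \tag{10}
$$

Put $\Lambda=\ln2m$ and $\lambda=2\Lambda/\delta$. We will choose $\pi_j$ so that, for every row $i$ and every $k$,

$$
E\left[\exp\bigl(\pm\lambda A_i^T(z^k-\Delta^k)\bigr)\,\middle|\,\text{past}\right]\le e^{\Lambda/L}. \tag{11}
$$

Successive conditioning then gives $E\exp(\pm\lambda A_i^T(y^k-x^k))\le e^\Lambda$. By Jensen's inequality,

$$
E\|A(y^k-x^k)\|_\infty\le\lambda^{-1}\ln(2m\,e^\Lambda)=\delta,
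$$

which is condition 3. This argument allows the trajectory to depend arbitrarily on earlier coins, and it does not use (7).

**Rule I (both cases).** Dropping the index $k$, take

$$
\pi_j=\min\left\{1,\ \lambda M_\infty|\Delta_j|+\frac{\lambda^2LM^2}{\Lambda}\,\|\Delta\|^{2-p}|\Delta_j|^p\right\}. \tag{12}
$$

The variables $\xi_j=A_{ij}(z_j-\Delta_j)$ are independent and centered. They vanish unless $0<\pi_j<1$. For such $j$, the first term in (12) gives $|\lambda\xi_j|\le\lambda M_\infty|\Delta_j|/\pi_j\le1$. The second term gives

$$
\lambda^2\sum_jE\xi_j^2\le\lambda^2\sum_{0<\pi_j<1}\frac{A_{ij}^2\Delta_j^2}{\pi_j}
\le\frac{\Lambda}{LM^2}\sum_jA_{ij}^2\left(\frac{|\Delta_j|}{\|\Delta\|}\right)^{2-p}\le\frac\Lambda L .
$$

Since $e^t\le1+t+t^2$ for $|t|\le1$, condition (11) holds. Moreover,

$$
\sum_j\pi_j\le\frac{2\Lambda M_\infty}{\delta}\|\Delta\|_1+\frac{4\Lambda LM^2}{\delta^2}\|\Delta\|^2 .
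$$

Together with (9) and (10), this yields

$$
EH\le\bigl(8LKM_\infty+264L^3M^2\bigr)\frac{\Lambda R^2}{\delta^2}. \tag{13}
$$

**Rule II (Euclidean case).** Take $\pi_j=\min\{1,|\Delta_j|/q\}$ with $q=\delta/(M_2\sqrt{L\Lambda})$. Each nonconstant $z_j$ takes two values at distance $q$. By Hoeffding's lemma, the left side of (11) is at most $\exp(\lambda^2q^2M_2^2/8)\le e^{\Lambda/L}$. Hence

$$
EH\le4L^{3/2}M_1M_2\sqrt\Lambda\,R^2/\delta^2. \tag{14}
$$

**Rule III (Euclidean case, no randomization).** Instead of the dyadic construction, overwrite $y_j$ by $x_j^k$ whenever they differ by more than $\delta/M_1$. Condition 3 then holds surely. Each change is preceded by a movement of more than $\delta/M_1$ in that coordinate, so (8) gives

$$
EH\le2M_1^2R^2/\delta^2. \tag{15}
$$

With an exact oracle this method is deterministic.

Choosing the best rule and using $M_2^2\le M_1M_\infty$, we obtain the following.

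**Theorem 1.** *Under conditions 1 and 2, problem (2) can be solved with $N\le16M^2R^2/\varepsilon^2$ subgradient requests and, with $L=\log_2N$,*

$$
EH=O\!\left(L^3\,\frac{M_1WR^2}{\varepsilon^2}\right)\ \text{ in the Euclidean case},\qquad
EH=O\!\left(L^3\,\frac{M_\infty^2\ln n\,\ln2m}{\varepsilon^2}\right)\ \text{ on the simplex}.
$$

*In the Euclidean case with an exact oracle, a deterministic method achieves $H=O(M_1^2R^2/\varepsilon^2)$.*

## 3. Lower bounds for the number of changes

In this section $f$ is a maximum of finitely many convex pieces. The oracle returns the exact value and the gradient of the first maximal piece. Methods may use unlimited computation, and they are not charged for writing their output.

We begin with the Euclidean case. Put

$$
s=\lceil M_1^2/M_2^2\rceil,\qquad a=M_1/s,\qquad \eta=2\varepsilon .
$$

Then $a\le M_\infty$ and $M_2^2/2\le a^2s\le M_2^2$. Our rows will have $\ell_p$-norms at most $64M_p$. Applying the constructions with $M_p/64$ in place of $M_p$ changes only absolute constants. Our minimizers are nonnegative, so both choices of $Q$ are covered. Zero columns and repeated rows can be added to increase $n$ and $m$.

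**Randomized methods.** Fix an integer $1\le r\le s$ and put

$$
W_r=\min\{M_1,M_2\sqrt r,M_\infty r\},\qquad \kappa=W_r/a .
$$

Each of the three terms is at least $ar$, so $\kappa\ge r$. Split the coordinates into $B=\lfloor2M_2^2R^2/\eta^2\rfloor$ blocks of size $64s$. Fix $h\in\{\pm1\}^{64s}$ with equally many entries of each sign. For a block vector $u$, let

$$
\psi(u)=\frac{8W_r}{r}\cdot(\text{sum of the $r$ largest numbers among the }|u_j|).
$$

This is a maximum of at most $(128s)^r$ linear forms. With independent uniform signs $\theta_b$, define

$$
f(x)=\max\Bigl\{\eta,\ \max_{b\le B}\max\bigl\{\psi(x_b),\ 4\eta-a\mathbf 1^Tx_b,\ 3\eta-\theta_ba\,h^Tx_b\bigr\}\Bigr\}.
$$

All rows satisfy the stated norm bounds, and there are at most $2B(128s)^r$ of them.

In block $b$, let $x_*$ equal $\eta/(8as)$ on the $32s$ coordinates where $\theta_bh_j=1$, and zero elsewhere. The three expressions in the block then equal $\eta W_r/M_1\le\eta$, $0$ and $-\eta$. Thus $f_*=f(x_*)=\eta$. Also $\|x_*\|_2^2=B\eta^2/(2a^2s)\le2R^2$, as required.

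Suppose that a block vector $u$ has at most $\kappa$ nonzeros. Then $\|u\|_1$ is at most $\kappa/r$ times the sum of its $r$ largest moduli, so $a\|u\|_1\le\psi(u)/8$. There are two cases.

* If $\psi(u)<4\eta$, the piece containing $\theta_b$ is below $3.5\eta$, while $4\eta-a\mathbf 1^Tu$ is above $3.5\eta$.
* If $\psi(u)\ge4\eta$, the piece containing $\theta_b$ is at most $3\eta+\psi(u)/8<\psi(u)$.

In both cases the oracle's answer does not depend on $\theta_b$. We may therefore postpone drawing $\theta_b$ until more than $\kappa$ coordinates of block $b$ have been changed.

Assume that $EH\le\kappa B/4$ for every choice of signs. With probability at least $3/4$ we have $H\le\kappa B$, and then some sign is still undrawn when the method stops. For that block, $\theta_bh^T\bar x_b\le0$ with probability at least $1/2$, in which case $f(\bar x)\ge3\eta$. The expected error is thus at least $\frac38\cdot2\eta>\varepsilon$. Consequently, every method solving (2) has, on some instance,

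$$
EH>\frac{\kappa B}{4}=\Omega\!\left(\frac{M_1W_rR^2}{\varepsilon^2}\right). \tag{16}
$$

Let $n_0=64M_1^2R^2/\varepsilon^2$, which bounds the dimension used. For $r=1$ we have $W_1=M_\infty$ and at most $4n_0$ rows. If $m\ge(4n_0)^2$, we may take

$$
r=\min\left\{s,\ \left\lfloor\frac{\ln m}{2\ln(128s)}\right\rfloor\right\}\ge1,
$$

since then both $2B$ and $(128s)^r$ are at most $\sqrt m$. If $r=s$, then $W_r=M_1$. Otherwise $r\ge\Lambda/(8\ln(128s))$. Either way, $W_r\ge W/(8\ln(128s))$.

**Deterministic methods.** Take $B=\lfloor M_2^2R^2/(16\eta^2)\rfloor$ blocks of size $4s$. We build $f$ while the method runs, starting from the constant piece $0$. Before answering a request, consider in each block the set $U$ of coordinates that have never been changed. If $|U|\ge2s$, append the piece

$$
4\eta-a\sum_{j\in U}x_j,
$$

unless it is already present. Answer according to the current list.

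While $H<2sB$, some block has $|U|\ge2s$, so every reported value is at least $4\eta$. A piece appended later equals exactly $4\eta$ at all earlier query points. Since ties go to the first piece, all these answers remain correct. If the method is about to reach $2sB$ changes, we freeze the list, and it pays at least $2sB$ on the resulting function.

Suppose instead that it stops earlier with output $\bar x$. In a block with $|U|\ge2s$, choose disjoint sets $U',U''\subset U$ of size $s$. Name them so that $\sum_{U'}\bar x_j\le\sum_{U''}\bar x_j$, and append

$$
3\eta-a\sum_{j\in U'}x_j+a\sum_{j\in U''}x_j .
$$

This piece equals $3\eta$ at every query point, so it changes no answer. It forces $f(\bar x)\ge3\eta$.

In either case, let $x_*$ equal $4\eta/(as)$ on $s$ coordinates of the last recorded set in each block, and zero elsewhere. In the special block, if there is one, use $U'$. The recorded sets within a block are nested, so $f(x_*)=0=f_*$. Also $\|x_*\|_2^2=16B\eta^2/(a^2s)\le2R^2$. Stopping early therefore gives error at least $3\eta>\varepsilon$, and we conclude that

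$$
H\ge2sB=\Omega(M_1^2R^2/\varepsilon^2). \tag{17}
$$

The matrix has entries $0,\pm a$, fewer than $n_0$ columns and fewer than $4n_0$ rows.

**The simplex.** Let $M_\infty=1$. For deterministic methods, let $n$ be even and let $U$ be the set of unchanged coordinates among the first $n/2$. Before each answer append $-\sum_{j\in U}(x_j-1/n)$. As above, later pieces vanish at earlier query points, where the reported values are nonnegative.

If the method stops with $H<n/2-1$, choose distinct $i,j\in U$ with $\bar x_i\le\bar x_j$ and append $x_j-x_i$. This changes no answer and gives $f(\bar x)\ge0$. At the $i$-th vertex, however, $f\le-1/2$. So $\varepsilon<1/2$ requires $H\ge n/2-1$.

For randomized methods we use the sign-guessing argument of [12]. Let $d$ be the largest power of two not exceeding $1/(16\varepsilon^2)$, and let $h_1,\dots,h_d$ be the rows of a Hadamard matrix. For $x=(u,v)\in\mathbb R^{2d}$ and independent uniform signs $\theta_i$, put

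$$
t_i=h_i^T(u-v),\qquad f(x)=\max_{i\le d}\bigl|t_i-\theta_i/\sqrt d\bigr| .
$$

The vector $d^{-3/2}\sum_i\theta_ih_i$ has $\ell_1$-norm at most 1. It therefore equals $u-v$ for some point of the simplex, and $f_*=0$.

To answer a request, scan the indices in decreasing order of $|t_i|$, breaking ties by index. Reveal signs until $\theta_it_i\le0$ for the first time. No later piece can affect the answer, and on average at most two new signs are revealed.

Suppose the expected number of distinct query points is below $d/4$. Then with probability greater than $1/2$ some sign is never revealed. With probability greater than $1/4$ the output has $\theta_it_i\le0$ for that index, and so has error at least $1/\sqrt d\ge4\varepsilon$. Such a method does not solve (2). Each new query point after the first costs a change, so $EH\ge d/4-1$ on some instance.

We have proved the following.

**Theorem 2.** *There is an absolute constant $c_0>0$ for which the following worst-case bounds hold.*

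*(a) In the Euclidean case, let $\varepsilon\le c_0M_2R$, $n\ge n_0=64M_1^2R^2/\varepsilon^2$ and $m\ge4n_0$. Deterministic methods need $H=\Omega(M_1^2R^2/\varepsilon^2)$. Randomized methods need $EH=\Omega(M_1M_\infty R^2/\varepsilon^2)$. If $m\ge(4n_0)^2$, they need*

$$
EH=\Omega\!\left(\frac{M_1WR^2}{\varepsilon^2\ln(2M_1/M_2)}\right).
$$

*(b) On the simplex, let $\varepsilon\le c_0M_\infty$ and $m\ge n\ge M_\infty^2/\varepsilon^2$. Deterministic methods need $H=\Omega(n)$, and randomized methods need $EH=\Omega(M_\infty^2/\varepsilon^2)$.*

Theorems 1 and 2 give the bounds announced in Section 1. They leave open the exact powers of the logarithms and the behavior in dimensions below $n_0$.

## 4. Examples of sparse problems

We now count all arithmetic operations for the class considered in [3, Section 4]:

$$
f(x)=\frac1T\sum_{t=1}^T\max_{i\in I_t}\sigma_i(A_i^Tx)\to\min_{x\in Q},\qquad Q=\mathbb R^n\ \text{or}\ \mathbb R^n_+ . \tag{18}
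$$

The sets $I_t$ partition the rows, and $T=1$ gives a single maximum. The functions $\sigma_i$ are convex and 1-Lipschitz, with values and subgradients computable in time $O(1)$. Each row has at most $s_n$ nonzeros and each column at most $s_m$. In this section $\widetilde O$ also hides powers of $\ln m$.

**Example 1 (keeping the usual data structure).** Store $Ay$ and one tree of maxima for each $I_t$. A coordinate change costs $O(s_m\log m)$ operations [1]. A subgradient of a uniformly chosen summand satisfies conditions 1 and 2 and takes $O(s_n)$ operations to read.

The vector $\Delta^k$ is a sum of $\ell(k)$ stored sparse steps. Thus all displacements and their roundings are computed in $O(LNs_n)$ operations. The average $\bar x$ is a weighted sum of the same steps. By (13), the expected total work is

$$
\widetilde O\!\left(m+n+(s_nM_2^2+s_mM_1M_\infty)\frac{R^2}{\varepsilon^2}\right).
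$$

No sampling tables for the rows are needed. For entries $0,\pm1$, the coefficient of $R^2/\varepsilon^2$ is $s_n(s_n+s_m)$. Both estimates in [3] give $s_n^2s_m$. □

**Example 2 (direct access to the products).** The term $M_1M_\infty$ comes from requiring the stored products to equal $Ay$ for some vector $y$. If we may edit the products directly, it disappears.

Keep only the second term in (12), so that $\pi_j=\min\{1,\lambda^2LM_2^2\Delta_j^2/\Lambda\}$. Store a vector $w^k\in\mathbb R^m$ in place of $Ay^k$. Put $w^0=0$, and obtain $w^k$ from $w^{k'}$ by adding $A_{ij}z_j^k$ to entry $i$ for every $j$. When $\pi_j<1$, first clip this number to $[-1/\lambda,1/\lambda]$, in the spirit of [10].

If $[t]$ denotes clipping to $[-1,1]$, then $e^{[t]}\le1+t+t^2$ for every real $t$. Hence, for $0<\pi_j<1$,

$$
Ee^{\pm[\lambda A_{ij}z_j]}\le\exp\left(\pm\lambda A_{ij}\Delta_j+\frac{\Lambda A_{ij}^2}{LM_2^2}\right).
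$$

Multiplying over $j$ gives the analogue of (11), and so $E\|w^k-Ax^k\|_\infty\le\delta$.

Compute the stochastic subgradient from $w^k$. Inequality (3) holds for arbitrary $w$, so the convergence estimate and (7) are unchanged. By (10), the expected number of column insertions and removals is $O(L^3\Lambda M_2^2R^2/\varepsilon^2)$. For every matrix $A$, problem (18) is therefore solved in expected time

$$
\widetilde O\!\left(m+n+(s_n+s_m)\frac{M_2^2R^2}{\varepsilon^2}\right).
$$

The product $s_ns_m$ in estimate (8) of [3] has become a sum. For a single maximum of affine functions on a ball, primal–dual methods already give bounds of this order or better [10, 11], and we claim no improvement there. We do not know of an earlier such bound for general $\sigma_i$ or for sums of maxima. □

**Example 3 (games with a best-response oracle).** Let $f(x)=\max_iA_i^Tx$ on the simplex, with $|A_{ij}|\le1$. The matrix may be dense, and the oracle returns only a maximizing row. Ordinary mirror descent can change all $n$ coordinates at every step. Drawing a fresh sample of the iterate at each step costs $\widetilde O(\varepsilon^{-4})$ changes in total.

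By Theorem 1, $O(L^3\ln n\,\ln(2m)/\varepsilon^2)$ changes suffice in expectation, with the usual $O(\ln n/\varepsilon^2)$ requests. The method's own work is $O(n)$ per iteration, but the oracle receives on average only $O(L^3\ln2m)$ updates per request. By Theorem 2(b), no deterministic method can avoid linear dependence on $n$. □
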